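# Ensemble Learning Beyond the Best Local Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed ensemble learning, local learners observe different features of an event, each activates one prediction rule, and an ensemble learner fuses the resulting labels. Tekin, Yoon and van der Schaar bounded the regret of such a system against the best local oracle by $\tilde O(B)$, where $B=T^{(\alpha+d)/(2\alpha+d)}$ for local dimension $d$ and Hölder exponent $\alpha$. This bound gives no credit for cooperation. Let $G\ge0$ be the accuracy gained by optimizing the local rule selections and the fusion rule jointly. We give an algorithm that does not know $G$ and has regret at most
$$-GT+\tilde O\big(B+(GT)^{\theta}B^{1-\theta}\big),\qquad \theta=\frac{\alpha}{3\alpha+d},$$
when the Hölder condition holds for teams of learners. Under the original condition alone, its regret is at most both $\tilde O(B)$ and $-GT+o(T)$. Each local learner still sends one label per step, and these labels are made public. A lower bound shows that no smaller $\theta$ is valid for all team sizes.

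## I. Introduction

Many prediction systems draw on several sources that each see part of the data. A patient is examined by several specialists, and a network is watched by several monitors. A *local learner* (LL) at each source must learn which prediction rule to use. An *ensemble learner* (EL) must learn how to combine the predictions.

Tekin, Yoon and van der Schaar [1] treated the two tasks together. In their method, Hedged Bandits (HB), each LL runs a contextual bandit algorithm and the EL runs Hedge. Their main guarantee [1, Theorem 3] compares the EL with the best *local oracle* (LO), which is a single LL $i^*$ that knows its best rule for every instance:
$$\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)=O\Big(T^{\frac{\alpha+d_{i^*}}{2\alpha+d_{i^*}}}\sqrt{\log T}+\sqrt{T\log M}\Big).\tag{1}$$
Here $M$ is the number of LLs. The exponent is the minimax exponent of a single learner [2], [3].

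An ensemble should, however, do better than its best member. HB cannot, because its EL follows one LL chosen before the current data arrive. Its expected regret is nonnegative whichever bandit algorithm the LLs run. A better fusion rule is not enough either, since the rule that is best for an LL alone can be useless to the others (Section VIII).

We obtain the full benefit of cooperation. The difficulty is that learning a joint policy requires joint data, while an LL can describe its data only by spoiling its predictions. Our contributions are:

- We propose *Teamed Bandits* (TB). While the other LLs report their data, one LL, the leader, keeps predicting and the EL follows it. The leader never transmits its own data. It transmits only a short exploration plan.
- We prove that TB keeps the time order in (1) when the LLs have equal dimensions, and subtracts from it the linear term $(1-o(1))GT$ (Theorem 2).
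- We prove a lower bound, by reduction from a two-party communication problem, whose exponent approaches that of TB as the team size grows (Theorem 3).
- We give a variant that preserves (1) for unequal dimensions, and show that one extra bit per step removes the cost of communication (Section VII).

There are three costs. The predictions are fed back to the LLs, although some feedback is unavoidable (Remark 1). The LLs disclose quantized versions of some instances. Finally, TB searches exponentially large classes, so our results concern regret and not running time.

## II. Problem Description

We use the model of [1]. The LLs are indexed by $\mathcal M=\{1,\dots,M\}$. At step $t$, LL $i$ observes an instance $X_i(t)\in[0,1]^{d_i}$. It has a finite set $\mathcal F_i$ of prediction rules. Rule $f$ would predict $\hat Y_f(t)$, and the true label is $Y(t)$. Both lie in a finite set $\mathcal Y$. The vectors $(\boldsymbol X(t),Y(t),\{\hat Y_f(t)\}_f)$ are i.i.d. over time, with an arbitrary unknown joint law.

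Each LL selects one rule and sends its prediction $\hat h_i(t)$ to the EL. The predictions of the other rules are not observed. The EL, which sees no instances, outputs $\hat y(t)$ and earns $R_{\mathrm{EL}}(t)=\mathrm I(\hat y(t)=Y(t))$. The label is then revealed to everyone.

We make two additions.

1. Besides the rules in $\mathcal F_i$, an LL may select either of two *constant rules*, which output two fixed distinct labels. Such rules are the ones used in the experiments of [1].
2. After each step the EL broadcasts $\hat{\boldsymbol h}(t)=(\hat h_i(t))_i$. At the start of each step it also broadcasts fresh random numbers.

The accuracy of $f\in\mathcal F_i$ is $\pi_f(x)=\Pr(\hat Y_f=Y\mid X_i=x)$.

**Assumption 1** ([1]). There are $L,\alpha>0$ such that $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all $i$, $f\in\mathcal F_i$ and $x,x'$.

As in [1], the algorithm knows $\alpha$ and $T$ but not $L$. We assume $T\ge\max\{M,3\}$ and put
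$$K=\max_i|\mathcal F_i|,\quad d=\max_i d_i,\quad p=\frac d\alpha,\quad \bar\epsilon=\Big(\frac{\log T}{T}\Big)^{\frac1{2+p}},\quad B_T=T\bar\epsilon .$$
Thus $B_T=T^{\frac{\alpha+d}{2\alpha+d}}(\log T)^{\frac{\alpha}{2\alpha+d}}$. Logarithms are natural unless a base is shown.

## III. Performance Metrics: Regret

Fix a maximum team size $s\le M$. The choice $s=M$ imposes no restriction. A *team* $\tau=(S,(\sigma_i)_{i\in S},g)$ consists of

- a set $S\subseteq\mathcal M$ with $1\le|S|\le s$,
- measurable selection maps $\sigma_i:[0,1]^{d_i}\to\mathcal F_i$,
- a fusion rule $g:\mathcal Y^S\to\mathcal Y$.

Its accuracy is
$$V(\tau)=\Pr\big(g((\hat Y_{\sigma_i(X_i)})_{i\in S})=Y\big).$$
A team is *solo* if $|S|=1$ and $g$ is the identity.

The best solo team is the best LO, with accuracy $V_{\mathrm{LO}}=\max_i\mathrm E[\max_{f\in\mathcal F_i}\pi_f(X_i)]$. The regret in (1) is
$$\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)=TV_{\mathrm{LO}}-\mathrm E\Big[\sum_{t=1}^TR_{\mathrm{EL}}(t)\Big].$$
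We define the *cooperation gain* as
$$G=\sup_\tau V(\tau)-V_{\mathrm{LO}}\in[0,1].$$
Then $\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)+GT$ is the regret against the best team. To obtain a rate for this quantity, we use the analogue of Assumption 1 for teams.

**Assumption 2.** Take any team, any member $i$ and any $f\in\mathcal F_i$, and let $i$ always use $f$. The conditional accuracy of the resulting team given $X_i=x$ has a version that is Hölder in $x$ with parameters $(L,\alpha)$.

Assumption 1 is the case of solo teams. Neither assumption requires independence between the LLs.

For $m$ a power of two, partition each $[0,1]^{d_i}$ into dyadic cubes of side $1/m$. Let $\mathcal T_m$ be the set of teams whose selection maps are constant on each cube. Let $\mathcal S_m\subseteq\mathcal T_m$ be the solo teams among them, and put $G_m=\max_{\mathcal T_m}V-V_{\mathrm{LO}}$. We have
$$|\mathcal T_m|\le M^sK^{sm^d}|\mathcal Y|^{|\mathcal Y|^s}.\tag{2}$$
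The letter $C$ denotes constants that depend only on $s,K,|\mathcal Y|,d,\alpha,L$ and may change from line to line.

## IV. An Explore-and-Report Algorithm for the LLs

The routine $\mathrm{ER}(\epsilon)$ finds a nearly optimal team in $\mathcal T_m$ and estimates its gain. It uses the following parameters:

- $m$ is the smallest power of two with $m\ge\epsilon^{-1/\alpha}$;
- $J$ is the smallest positive integer with $2^{-J}\le\epsilon$;
- $A=K^s$, $\ell=1+d\log_2m$ and $H=\log(6T^3(|\mathcal T_m|+1))$.

**Executing a team.** To execute $\tau$, the members use their selection maps, every other LL selects uniformly from its set $\mathcal F_i$, and the EL applies $g$. Write $\mathrm E_a$ for expectation over a uniform profile $a\in\prod_i\mathcal F_i$. Relative to this uniform law, the selected profile has density
$$w_\tau(a|\boldsymbol x)=\prod_{i\in S}|\mathcal F_i|\,\mathrm I(a_i=\sigma_i(x_i))\le A .$$

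**Plans.** Let $\mathcal C\in\{\mathcal S_m,\mathcal T_m\}$ and $\mu\le1/2$. A *plan at level $\mu$* consists of a default team $\hat\tau\in\mathcal C$ and a list $Q$ of at most $A/(2\mu)$ teams in $\mathcal C$, with repetitions allowed. One step of the plan proceeds as follows.

- With probability $\mu$, all LLs select uniformly and the EL predicts arbitrarily.
- Each entry of $Q$ is executed with probability $\mu/A$.
- With the remaining probability, $\hat\tau$ is executed.

All these draws use the broadcast random numbers. Define
$$q_Q=\mu+\frac\mu A\sum_{\tau\in Q}w_\tau,\qquad v_Q(\tau,\boldsymbol x)=\mathrm E_a\Big[\frac{w_\tau(a|\boldsymbol x)}{q_Q(a|\boldsymbol x)}\Big]\le\frac1\mu .$$
The profile selected by the plan has density $\bar q=q_Q+(1-\mu-\mu|Q|/A)w_{\hat\tau}\ge q_Q$.

**Updating a plan.** After $n$ steps of the plan, compute for each $\tau=(S,(\sigma_i),g)\in\mathcal C$ the estimate
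$$\hat V(\tau)=\frac1n\sum_t\frac{w_\tau(a(t)|\boldsymbol X(t))}{\bar q(a(t)|\boldsymbol X(t))}\,\mathrm I\big(g((\hat h_i(t))_{i\in S})=Y(t)\big).\tag{3}$$
The new level is $\mu'=\mu/2$, and the new default maximizes $\hat V$. Put $\hat\Delta(\tau)=\max_{\mathcal C}\hat V-\hat V(\tau)$ and $c(\tau)=4+\hat\Delta(\tau)/\mu'$. The new list minimizes
$$\Phi(Q)=\frac{\mu'}A\sum_{\tau\in Q}c(\tau)-\hat{\mathrm E}\,\mathrm E_a[\log q_Q(a|\boldsymbol X)]\tag{4}$$
over all finite lists. Here $q_Q$ is taken at level $\mu'$, and $\hat{\mathrm E}$ averages over the $n$ instance vectors. Lemma 2 shows that a minimizer exists and is short enough. The objective (4) is a discrete version of the potential of Agarwal et al. [4].

**The routine.** ER keeps one plan for $\mathcal S_m$ and one for $\mathcal T_m$. Both start at level $1/2$, with an empty list and a fixed default. The *leader* is the member of the current solo default. Epoch $j=1,\dots,J$ uses $\mu=2^{-j}$ and $n=\lceil1000AH/\mu^2\rceil$, and has three phases.

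1. *Explore.* Run each of the two plans for $n$ steps.
2. *Report.* For $2n\ell$ steps, the leader uses the solo default and the EL follows it. In parallel, every other LL uses its constant rules to spell out the cubes that contained its $2n$ exploration instances.
3. *Announce.* The leader updates both plans and spells them out with its constant rules. The message is padded to a fixed length and includes one spare bit. The EL predicts arbitrarily during this phase.

The leader can carry out the updates. The densities depend on instances only through their cubes, and the cubes and random numbers determine the profiles $a(t)$.

After epoch $J$, everyone knows the new default $\hat\tau$ for $\mathcal T_m$. The leader also knows
$$\hat G=\max_{\mathcal T_m}\hat V-\max_{\mathcal S_m}\hat V,$$
where each maximum uses the last estimates for its own class.

## V. Teamed Bandits Algorithm for the Ensemble

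A report step loses little against the best LO, but it loses about $G$ against the best team. Learning should therefore stop earlier when $G$ is large. Put
$$\epsilon_k=2^{1-k}\Big(\frac{\log T}T\Big)^{\frac1{3+p}},\qquad \eta(\epsilon)=\epsilon\Big(\frac{\epsilon}{\bar\epsilon}\Big)^{2+p},$$
so that $\eta(\epsilon_1)=1$.

> **Teamed Bandits.** For $k=1,2,\dots$:
>
> 1. Run $\mathrm{ER}(\epsilon_k)$ from scratch, obtaining $\hat\tau_k$ and $\hat G_k$.
> 2. If $\hat G_k\ge\eta(\epsilon_k)$ or $\epsilon_k\le\bar\epsilon$, commit to $\hat\tau_k$ for all remaining steps.

The leader signals the decision with the last spare bit. The run is cut off at time $T$. We write $m_k$ for the partition parameter of stage $k$.

## VI. Analysis of the Regret

Define the *shortfall* of step $t$ as the positive part of $V_{\mathrm{LO}}-\mathrm E[R_{\mathrm{EL}}(t)\mid\mathcal H_{t-1}]$, where $\mathcal H_{t-1}$ is the full history of the earlier steps.

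**Theorem 1 (Guarantee for ER).** Let Assumption 1 hold and let $\bar\epsilon/2\le\epsilon\le\sqrt{\bar\epsilon}$. Then $\mathrm{ER}(\epsilon)$ lasts at most $C\epsilon^{-2-p}\log T$ steps. With probability at least $1-T^{-2}$, its total shortfall is at most $C\epsilon^{-1-p}\log T$, and
$$V(\hat\tau)\ge V_{\mathrm{LO}}+G_m-\epsilon,\qquad|\hat G-G_m|\le C\epsilon .$$

*Proof.* See Appendix B. ∎

The next theorem is our main result.

**Theorem 2 (Regret bound for the EL).** Under Assumption 1, TB satisfies
$$\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)\le CB_T,\tag{5}$$
$$\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)\le-G_{m_1}T+CT\epsilon_1.\tag{6}$$
For every fixed problem, the right side of (6) is $-GT+o(T)$. Under Assumption 2, with $\theta=\alpha/(3\alpha+d)$,
$$\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)\le-GT+C\big(B_T+(GT)^\theta B_T^{1-\theta}\big).\tag{7}$$

*Proof.* See Appendix C. ∎

By Young's inequality, (7) gives, for each $\delta\in(0,1]$,
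$$\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)\le C_\delta B_T-(1-\delta)GT .$$
So the ensemble collects almost all of the cooperation gain once $GT$ is a large multiple of $B_T$. The exponents involve the local dimension $d$ and not $\sum_id_i$. For fixed $s$, the bounds do not depend on $M\le T$.

**Corollary 1 (Confidence bound).** Let Assumption 2 hold and put $\epsilon_*=\max\{\bar\epsilon,(G\log T/T)^\theta\}$. With probability at least $1-1/T$, any team to which TB commits has accuracy at least $\sup_\tau V(\tau)-C\epsilon_*$, and the accompanying estimate of $G$ has error at most $C\epsilon_*$.

*Proof.* See Appendix C. ∎

The last term of (7) is the price of communicating through predictions. The following theorem shows that a polynomial price must be paid.

**Theorem 3 (Lower bound).** Let $M=s\ge4$ be even, $0<\alpha\le1$, $L>0$ and $d_i=d$ for all $i$. Put
$$\lambda=1-\frac2M,\qquad\theta_M=\frac{\lambda\alpha}{(2+\lambda)\alpha+d}.$$
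There are $c,T_1>0$, depending only on $M,d,\alpha,L$, with the following property. Let $T\ge T_1$ and $T^{-\alpha/(2\alpha+d)}\le G\le2^{-M-1}$. For every algorithm there is a problem with $K=|\mathcal Y|=2$ and gain $G$, satisfying Assumptions 1 and 2, on which
$$\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)\ge-GT+\frac{c}{\log T}(GT)^{\theta_M}B_T^{1-\theta_M}.$$

*Proof.* See Appendix D. ∎

Since $\theta_M\uparrow\theta$, no smaller value of $\theta$ makes (7) true for all team sizes. For constant $G$, the regret against the best team has exponent at least $1-1/(3+p-2/M)$ and at most $1-1/(3+p)$. We do not determine the exact exponent for a fixed $M$.

**Remark 1 (Feedback is necessary).** Let $W_+,W_-,W$ be independent uniform signs. The two rules of LL 1 output $W_+$ and $W_-$, and the rule of LL 2 outputs $W$. Let $Y=W_bW$ for an unknown sign $b$, so that $G=1/2$ for $s=2$. Without feedback from the EL, the observations of LL 1 have the same law for both values of $b$. For one of these values, it selects rule $b$ at most $T/2$ times in expectation. In every other step the EL has accuracy $1/2$. Hence $\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)\ge-GT+T/4$.

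## VII. Extensions

**Preserving an existing guarantee.** When $G$ is small, (1) can be better than (5), for example if $d_{i^*}<d$. A short pilot run removes this drawback. Let $\mathcal A$ be any algorithm whose regret is at most some $U(T)\ge0$, such as HB. Run $\mathrm{ER}(\epsilon_0)$ with $\epsilon_0=\sqrt{\bar\epsilon}$. Then start $\mathcal A$ if $\hat G<\sqrt{\epsilon_0}$, and start TB otherwise. Either algorithm is tuned for horizon $T$ and cut off when time runs out.

**Theorem 4.** Under Assumption 1, this variant has regret at most $U(T)+C\sqrt{T\log T}$. For every fixed problem with $G>0$, it also satisfies the conclusions of Theorem 2 for all large $T$.

*Proof.* The pilot lasts at most $C\sqrt{T\log T}\le CB_T$ steps. Inserting it and cutting off the second algorithm changes the regret by at most twice its length.

Suppose that the event of Theorem 1 holds and TB is started. Let $m_0$ be the partition parameter of the pilot. Since $\epsilon_1\le\epsilon_0$, we have $G_{m_1}\ge G_{m_0}\ge\sqrt{\epsilon_0}-C\epsilon_0$. The right side of (6) is then negative once $T$ exceeds a constant. This proves the first claim.

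If $G>0$ is fixed, then $G_{m_0}\to G$ by Lemma 1. For large $T$, TB is therefore started with probability at least $1-T^{-2}$. ∎

**One extra bit.** Suppose that each LL may attach one public bit to each prediction.

**Theorem 5.** Under Assumption 2, regret at most $-GT+CB_T$ is then achievable.

*Proof.* Run $\mathrm{ER}(\bar\epsilon)$ with only the plan for $\mathcal T_m$ and a fixed leader, and then commit. Send the reports through the extra bits, and execute the default team during report steps. The accounting in Appendix B now applies with $\max_{\mathcal T_m}V$ in place of $V_{\mathrm{LO}}$, and gives total shortfall at most $CB_T$. Committing loses at most $T\bar\epsilon$, and $G-G_m\le C\bar\epsilon$ by Lemma 1. ∎

## VIII. Illustrative Example

Let $X_1,X_2$ be independent and uniform on $[0,1]$, and let a case be positive with probability $X_1X_2$. Each LL has the two rules "positive" and "negative". Assumption 2 holds with $s=2$ and $\alpha=L=1$.

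Given $X_i$, a case is positive with probability $X_i/2\le1/2$. Both LOs therefore always predict "negative". Their accuracy is $3/4$, and no fusion of their predictions does better.

Now let each LL say "positive" when $X_i>0.6$, and let the EL say "positive" when both do. The accuracy rises by
$$\int_{[0.6,1]^2}(2x_1x_2-1)\,dx=0.0448 .$$
HB has nonnegative regret on this problem. TB has regret at most $-0.0448\,T+O(T^{3/4}\log^{1/4}T)$.

## IX. Related Works

**Nonparametric contextual bandits.** The rate of a single learner has been refined under margin conditions [2], [3], higher smoothness [5] and unknown smoothness [6]. Such algorithms can replace the local algorithm of HB. They do not make its regret negative.

**Decentralized detection and collaborative prediction.** Joint optimization of local decisions goes back to Tenney and Sandell [7], and it is computationally hard for dependent observations [8]. The closest learning result that we know is by Nguyen, Wainwright and Jordan [9], who train quantizers and a fusion rule from a batch of joint samples. Collina et al. [10] aggregate split features online, efficiently and without sharing them. They use several exchanges per instance and a weak learning condition. Here each instance allows one simultaneous label from each LL, only selected rules are observed, and all communication is paid for in regret.

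**Bandit techniques.** Exploration distributions that control the variance of every policy are due to Dudík et al. [11]. The logarithmic potential, the sparsity of its solutions and the induction on estimated gaps come from Agarwal et al. [4]. Appendix B adapts their argument. Communication through actions and the use of a leader appear in multiplayer bandits [12], [13]. We combine these ideas by making the best solo learner the leader, so that its only transmissions are sparse plans.

**Communication lower bounds.** Theorem 3 uses an inequality of Hadar, Liu, Polyanskiy and Shayevitz [14], which builds on [15]. The hard problems hide a rank-one tensor, as in tensor principal component analysis [16].

## X. Conclusion

An ensemble whose members send one public label per step can keep the learning rate of a single learner and also reach the accuracy of the best team. We bounded the cost of doing so in terms of the cooperation gain, with an exponent that is optimal in the limit of large teams. The exact exponent for a fixed team size remains open, as does an efficient algorithm for structured fusion rules.

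## Appendix A: Preliminaries

**Lemma 1.** Let $b_m=2L(\sqrt d/m)^\alpha$.

(i) Under Assumption 1, $0\le V_{\mathrm{LO}}-\max_{\mathcal S_m}V\le b_m$. In particular, $G_m\ge-b_m$.

(ii) Under Assumption 2, $0\le G-G_m\le sb_m$.

(iii) For every problem, $G_m\uparrow G$ along powers of two.

*Proof.* Fix a team and a member $i$. Let $\varphi_f(x)$ be the conditional accuracy given $X_i=x$ when $i$ uses $f$. The accuracy of the team is $\mathrm E[\varphi_{\sigma_i(X_i)}(X_i)]$. On each cube, replace $\sigma_i$ by a rule that maximizes $\varphi_f$ at the center. If the functions $\varphi_f$ are Hölder, this loses at most $b_m$. Doing so for one member after another proves (i) and (ii).

The dyadic partitions are nested and generate the Borel sets. Each $\sigma_i$ therefore agrees with a map that is constant on cubes, outside a set whose probability tends to zero with $1/m$. This proves (iii). ∎

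**Lemma 2.** The function (4) has a minimizer. Every minimizer $Q$ satisfies
$$\hat{\mathrm E}[v_Q(\tau,\boldsymbol X)]\le2c(\tau)\ \text{ for all }\tau\in\mathcal C,\qquad\frac{\mu'}A\sum_{\tau\in Q}c(\tau)\le2 .$$
In particular, $|Q|\le A/(2\mu')$.

*Proof.* Put $\omega=\mu'/A$. Jensen's inequality gives $\Phi(Q)\ge4\omega|Q|-\log(\mu'+\omega|Q|)$. This tends to infinity with $|Q|$, so a minimizer $Q$ exists.

Let $z=\omega w_\tau/q_Q$. Since $\omega w_\tau\le\mu'$, we have $z\le1$. Adding $\tau$ to $Q$ cannot decrease $\Phi$, so
$$\omega c(\tau)\ge\hat{\mathrm E}\,\mathrm E_a[\log(1+z)]\ge\tfrac\omega2\hat{\mathrm E}[v_Q(\tau,\boldsymbol X)].$$
If $\tau\in Q$, then $q_Q\ge\mu'+\omega w_\tau$ and so $z\le1/2$. Removing $\tau$ cannot decrease $\Phi$, so
$$\omega c(\tau)\le-\hat{\mathrm E}\,\mathrm E_a[\log(1-z)]\le2\hat{\mathrm E}\,\mathrm E_a[z].$$
Sum over the entries of $Q$ and use $\omega\sum_{\tau\in Q}w_\tau\le q_Q$. The bound on $|Q|$ follows from $c(\tau)\ge4$. ∎

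We use two concentration bounds. Let $\bar\xi$ be the average of $n$ i.i.d. copies of $\xi\in[0,b]$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
$$|\bar\xi-\mathrm E\xi|\le\sqrt{2z\,\mathrm E[\xi^2]/n}+bz/n.\tag{8}$$
Also, $\mathrm E[e^{-\xi/b}]\le e^{-\mathrm E\xi/(2b)}$. By Markov's inequality, with probability at least $1-e^{-z}$,
$$\mathrm E\xi\le2\bar\xi+2bz/n.\tag{9}$$

## Appendix B: Proof of Theorem 1

Fix $\mathcal C\in\{\mathcal S_m,\mathcal T_m\}$ and put $\Delta(\tau)=\max_{\mathcal C}V-V(\tau)$. Call a plan at level $\mu$ *valid* if
$$\Delta(\hat\tau)\le2\mu,\qquad\frac\mu A\sum_{\tau\in Q}\Delta(\tau)\le3\mu,\qquad\mathrm E[v_Q(\tau,\boldsymbol X)]\le21\Big(1+\frac{\Delta(\tau)}\mu\Big)\ \ \forall\tau\in\mathcal C.\tag{10}$$
The initial plan is valid, since $\mu=1/2$ and $v_Q=2$.

**Lemma 3.** Condition on the past, and suppose that the current plan is valid. With probability at least $1-1/(2T^3)$, the updated plan is valid and $|\max_{\mathcal C}\hat V-\max_{\mathcal C}V|\le\mu/4$.

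*Proof.* Given the instances, the selected profile is independent of the label and of the predictions of all rules. The terms of (3) are therefore i.i.d. with mean $V(\tau)$. They lie in $[0,A/\mu]$, and their second moment is at most
$$\mathrm E\,\mathrm E_a[w_\tau^2/\bar q]\le A\,\mathrm E[v_Q(\tau,\boldsymbol X)]\le21A(\mu+\Delta(\tau))/\mu .$$
Apply (8) with $z=H$ and take a union bound. Except with probability $1/(3T^3)$, every $\tau\in\mathcal C$ satisfies
$$|\hat V(\tau)-V(\tau)|\le\sqrt{0.042\,\mu(\mu+\Delta(\tau))}+\frac{\mu}{1000}\le\frac{\mu+\Delta(\tau)}4.\tag{11}$$

Next consider pairs $(Q',\tau)$, where $Q'$ is a list at level $\mu'=\mu/2$ with at most $A/\mu$ entries. There are at most $(|\mathcal C|+1)^{A/\mu+1}$ such pairs. Apply (9) with $b=2/\mu$ and $z=(A/\mu+1)H$, for which $2bz/n\le1$. Except with probability $1/(6T^3)$, all pairs satisfy
$$\mathrm E[v_{Q'}(\tau,\boldsymbol X)]\le2\hat{\mathrm E}[v_{Q'}(\tau,\boldsymbol X)]+1.\tag{12}$$

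Assume (11) and (12). By (11), no estimate exceeds $\max_{\mathcal C}V+\mu/4$, and the estimate of an optimal team is at least $\max_{\mathcal C}V-\mu/4$. This proves the claim about the maxima. It also gives $|\hat\Delta-\Delta|\le\mu'+\Delta/4$, and hence
$$\Delta(\tau)\le\tfrac43(\hat\Delta(\tau)+\mu')\le\tfrac43\mu'c(\tau),\qquad c(\tau)\le5+\tfrac54\Delta(\tau)/\mu'.$$
The new default has $\hat\Delta=0$, so its gap is at most $4\mu'/3$. By Lemma 2 and (12), the new list $Q'$ satisfies
$$\frac{\mu'}A\sum_{\tau\in Q'}\Delta(\tau)\le\frac83\mu',\qquad\mathrm E[v_{Q'}(\tau,\boldsymbol X)]\le4c(\tau)+1\le21+\frac{5\Delta(\tau)}{\mu'}.$$
Thus (10) holds at level $\mu'$. ∎

We now prove the theorem. Since $\bar\epsilon\ge T^{-1/2}$, we have $J\le2+\frac12\log_2T\le T$. With probability at least $1-T^{-2}$, the conclusion of Lemma 3 therefore holds for both classes in all epochs. We work on this event.

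*Outputs.* The final plan has level $2^{-J-1}\le\epsilon/2$. The claims about $\hat\tau$ and $\hat G$ follow from (10), Lemma 3 and Lemma 1(i), because $b_m\le C\epsilon$.

*Length.* The range of $\epsilon$ gives $\log T\le C\epsilon^{-p}$ and $\ell\le C\log T$. With (2) and $M\le T$, it follows that $H\le C\epsilon^{-p}$. An epoch at level $\mu$ has $2n(1+\ell)\le CH\ell/\mu^2$ explore and report steps. Its announcement describes at most $2(A/\mu+1)$ teams and takes at most $CH/\mu$ steps. Summing over the levels $\mu\ge\epsilon/2$ gives the length bound, which holds deterministically.

*Shortfall.* By (10), an explore step has conditional accuracy at least $\max_{\mathcal C}V-6\mu$. A report step has conditional accuracy at least $\max_{\mathcal S_m}V-2\mu$. Since $\mathcal S_m\subseteq\mathcal T_m$, both have shortfall at most $6\mu+b_m\le C\mu$. An announce step has shortfall at most one. An epoch thus contributes at most $CH\ell/\mu$, and the sum over epochs is at most $C\epsilon^{-1-p}\log T$. ∎

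## Appendix C: Proofs of Theorem 2 and Corollary 1

For the analysis, let the data continue beyond time $T$ until TB commits. Let $\kappa$ be the last stage and $T_0$ the total length of the stages. Every stage has $\bar\epsilon/2<\epsilon_k\le\epsilon_1\le\sqrt{\bar\epsilon}$, and there are at most $T$ stages. With probability at least $1-1/T$, the conclusions of Theorem 1 hold in all of them. The complementary event adds at most $2$ to each regret bound, so we work on the good event.

Let $\Xi=\sum_{t\le T}(V_{\mathrm{LO}}-\mathrm E[R_{\mathrm{EL}}(t)\mid\mathcal H_{t-1}])$, whose mean is the regret. Summing the geometric series from Theorem 1 gives
$$T_0\le\frac{CT\epsilon_\kappa}{\eta(\epsilon_\kappa)},\qquad\Xi\le CB_T-(T-T_0)_+(G_{m_\kappa}-\epsilon_\kappa).\tag{13}$$

*Proof of (5).* It suffices to show that $G_{m_\kappa}-\epsilon_\kappa\ge-C\bar\epsilon$. If $\epsilon_\kappa\le\bar\epsilon$, this follows from Lemma 1(i). Otherwise $\hat G_\kappa\ge\eta(\epsilon_\kappa)$, so
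$$G_{m_\kappa}-\epsilon_\kappa\ge\epsilon_\kappa\big((\epsilon_\kappa/\bar\epsilon)^{2+p}-C\big).$$
The right side can be negative only if $\epsilon_\kappa\le C\bar\epsilon$. In that case it is at least $-C\bar\epsilon$.

*A common step.* Suppose that $g_0\in[0,1]$ satisfies $g_0\le G_{m_k}+C\epsilon_k$ for all $k$. We claim that $g_0\le C\eta(\epsilon_\kappa)$. For $\kappa=1$, this holds because $\eta(\epsilon_1)=1$. For $\kappa>1$, TB did not stop at stage $\kappa-1$. Using $\epsilon_\kappa>\bar\epsilon/2$, we get
$$g_0\le\hat G_{\kappa-1}+C\epsilon_\kappa\le\eta(2\epsilon_\kappa)+C\epsilon_\kappa\le C\eta(\epsilon_\kappa).$$
Now (13) gives $g_0T_0\le CT\epsilon_\kappa$. Since $B_T\le2T\epsilon_\kappa$,
$$\Xi\le CB_T-g_0T+g_0T_0+CT\epsilon_\kappa\le-g_0T+CT\epsilon_\kappa.\tag{14}$$

*Proof of (6).* Lemma 1(i) and (iii) allow the choice $g_0=\max\{G_{m_1},0\}$. Apply (14) and use $\epsilon_\kappa\le\epsilon_1$. As $T\to\infty$, we have $\epsilon_1\to0$ and $G_{m_1}\to G$.

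*Proof of (7).* Lemma 1(ii) allows $g_0=G$, and gives $|\hat G_\kappa-G|\le C\epsilon_\kappa$. If $\epsilon_\kappa>\bar\epsilon$, then $\eta(\epsilon_\kappa)\le G+C\epsilon_\kappa$. Hence either $\eta(\epsilon_\kappa)\le2G$ or $\eta(\epsilon_\kappa)\le C\epsilon_\kappa$. Since $\eta(\epsilon)=T\epsilon^{3+p}/\log T$ and $\theta=1/(3+p)$, all cases give $\epsilon_\kappa\le C\epsilon_*$. Finally,
$$T\epsilon_*=\max\{B_T,(GT)^\theta B_T^{1-\theta}\},$$
so (14) yields (7).

Corollary 1 follows from $\epsilon_\kappa\le C\epsilon_*$, Theorem 1 and Lemma 1(ii). ∎

## Appendix D: Proof of Theorem 3

We use the following result, which is inequality (10) of [14] followed by data processing.

**Lemma 4** ([14]). Let $(U_t,U_t')_{t\le T}$ be i.i.d. pairs of uniform signs with $\mathrm E[U_tU_t']=\varrho$. Alice holds $U$ and Bob holds $U'$. They run an interactive protocol with private randomness, whose transcript $\Pi$ has law $P_\varrho$. Then
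$$D(P_\varrho\|P_0)\le\varrho^2I(\Pi;U,U'),$$
where the mutual information is computed under correlation $\varrho$.

**Step 1: The problems.** For a small constant $c_0\le1$, put
$$\epsilon=c_0\Big(\frac{G^\lambda}{T\log T}\Big)^{\frac1{2+p+\lambda}},\qquad\gamma=2G-\epsilon,\qquad\beta=\frac12\Big(\frac\epsilon G\Big)^{1/M}.$$
Since $G^{2+p}\ge1/T$, we have $\epsilon\le G\le\gamma$. Let $n_0=\lfloor(L/\epsilon)^{1/\alpha}\rfloor$ and $\Gamma=\{1/n_0,\dots,1\}^d$. For large $T$, we have $N:=|\Gamma|\ge c_1\epsilon^{-p}$, where $c_1>0$ depends only on $d,\alpha,L$.

A problem is indexed by $u=(u_i)_{i\le M}$, where $u_i:\Gamma\to\{\pm1\}$. The instances are independent and uniform on $\Gamma$. LL $i$ has rules $a\in\{\pm1\}$. Their outputs $W_{i,a}$ are uniform signs, independent of each other and of the instances. The label is a sign with
$$\mathrm E[Y\mid\boldsymbol X,W]=\sum_{a\in\{\pm1\}^M}\Big(\gamma+\epsilon\prod_ia_iu_i(X_i)\Big)\prod_iW_{i,a_i}.$$
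The right side has absolute value at most $2^{M+1}G\le1$.

Given the instances and the selected rules, the observations have the following law.

- If some LL uses a constant rule, then $Y$ and the nonconstant predictions are independent uniform signs.
- Otherwise $\hat{\boldsymbol h}$ is uniform. The sign $Y\prod_i\hat h_i$ is independent of $\hat{\boldsymbol h}$ and has mean $\gamma+\epsilon\prod_ia_iu_i(X_i)$.

A team that omits an LL therefore has accuracy $1/2$, even given the instances. Given the instances, a full team has accuracy
$$\tfrac12+\tfrac12\hat g\Big(\gamma+\epsilon\prod_i\sigma_i(X_i)u_i(X_i)\Big),\qquad\hat g=2^{-M}\sum_{h}g(h)\prod_ih_i\in[-1,1].\tag{15}$$
Thus $V_{\mathrm{LO}}=1/2$, and the gain is $(\gamma+\epsilon)/2=G$.

The conditional accuracies in Assumption 2 vary by at most $\epsilon\le Ln_0^{-\alpha}$ on $\Gamma$. They are therefore Hölder on $\Gamma$. Since $\alpha\le1$, they extend to the cube with the same parameters. Both assumptions hold.

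**Step 2: Consequences of small regret.** Draw $u$ uniformly, and let $\mathcal R$ be the average of $\overline{\mathrm{Reg}}_{\mathrm{EL}}(T)+GT$. By fixing its random numbers, we may assume that the algorithm is deterministic. The map from instances to rules that LL $i$ uses at step $t$ is then determined by its past instances and by the past predictions and labels.

Let $\sigma_{it}:\Gamma\to\{\pm1\}$ be this map, with constant rules replaced by rule $+1$. Define
$$\xi_{it}=\sigma_{it}(X_i(t))\,u_i(X_i(t)),\qquad\chi_t=\prod_i\xi_{it},\qquad\rho_{it}=\frac1N\sum_{x\in\Gamma}\sigma_{it}(x)u_i(x).$$
Given $u$ and the past, the $\xi_{it}$ are independent with means $\rho_{it}$.

Let $E_t$ be the event that some LL uses a constant rule at step $t$. By (15) and $\gamma\ge\epsilon$, the expected loss of this step against the best team is at least
$$\mathrm E\big[G\,\mathrm I(E_t)+\tfrac\epsilon2(1-\chi_t)\,\mathrm I(E_t^c)\big].$$
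Since $G\ge\epsilon$, it follows that
$$\mathcal R\ge G\sum_t\Pr(E_t),\qquad\mathcal R\ge\frac\epsilon2\sum_t\mathrm E\Big[1-\prod_i\rho_{it}\Big].\tag{16}$$

Say that an *alarm* occurs if $|\rho_{it}|>\beta$ for some $i$ and some $t\le T$. Suppose, for a contradiction, that $\mathcal R<\epsilon T/8$. Since $\beta\le1/2$, (16) shows that an alarm has probability greater than $1/2$.

**Step 3: A two-party simulation.** Fix $u$ and give it to Alice and Bob. Alice simulates the first $M/2$ LLs and Bob simulates the others. At step $t$ they proceed as follows.

1. Each in turn announces whether one of their LLs has $|\rho_{it}|>\beta$. At the first such alarm the simulation stops, and all later messages take default values.
2. Each privately draws the instances of their LLs. Alice sends $U_t\prod_{i\le M/2}\xi_{it}$, and Bob sends $U_t'\prod_{i>M/2}\xi_{it}$. The product of these two bits is $\chi_tU_tU_t'$.
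3. Each announces which of their LLs use constant rules, and which constants they send. The default message is "none".
4. Alice generates and announces the predictions and the label, using only the transcript and fresh coins. She draws the nonconstant predictions uniformly. On $E_t$, she draws an independent uniform label. Otherwise she sets $Y(t)\prod_i\hat h_i(t)$ equal to $1$ with probability $\gamma$, and to $\chi_tU_tU_t'$ with probability $1-\gamma$.

The sign $U_tU_t'$ is independent of the earlier steps and of the current instances. Outside $E_t$, the conditional mean of $Y(t)\prod_i\hat h_i(t)$ is therefore $\gamma+(1-\gamma)\varrho\chi_t$.

For $\varrho=\epsilon/(1-\gamma)\le2\epsilon$, the simulated run has exactly the law of the real run until the alarm. For $\varrho=0$, the run continued without stopping has a law that does not depend on $u$. In that case, Hoeffding's inequality for uniform $u$ bounds the probability of an alarm by $2MTe^{-N\beta^2/2}$.

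If an event has probabilities $q_1$ and $q_0$ under two laws, the divergence of the first from the second is at least $q_1\log(1/q_0)-\log2$. Applying this to the joint laws of $(u,\Pi)$ gives
$$\mathrm E_u\,D(P_\varrho\|P_0)\ge\tfrac14N\beta^2-\tfrac12\log(2MT)-\log2.\tag{17}$$

**Step 4: The information cost.** We bound $I(\Pi;U,U')$ by the chain rule, treating the four types of messages in turn.

1. The alarm bits together take at most $2T+1$ values. They contribute at most $\log(2T+1)$.
2. Given the earlier messages and $(U,U')$, each bit of the second type sent before an alarm has mean at most $\beta^{M/2}$ in absolute value. This holds because the sender's instances are fresh. A sign with mean $b$ has entropy at least $\log2-b^2$, so these bits contribute at most $2T\beta^M$.
3. A message of the third type has $3^{M/2}$ possible values. Compare its law with one that gives "none" probability $1-1/T$ and splits the rest equally. Its entropy is at most $2/T+\Pr(E_t\mid u)\log(3^{M/2}T)$.
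4. Messages of the fourth type contribute nothing.

Average over $u$, and use (16) and $\mathcal R<\epsilon T/8$. Since $\beta^M\le\epsilon/G$,
$$\mathrm E_u\,I(\Pi;U,U')\le C(1+\epsilon T/G)\log T .$$
Together with Lemma 4 and (17), this yields
$$N\beta^2\le C\log T+C\,\frac{\epsilon^3T\log T}G,\tag{18}$$
where $C$ does not depend on $c_0$.

**Step 5: The contradiction.** Put $\Lambda=\epsilon^{-p}(\epsilon/G)^{2/M}$. The left side of (18) is at least $c_1\Lambda/4$. By the choice of $\epsilon$, the last term equals $Cc_0^{2+p+\lambda}\Lambda$. Since $p\ge1$ and $M\ge4$, we also have $\Lambda\ge\epsilon^{-1/2}\ge T^{1/(6+2p)}$. So (18) fails when $c_0$ is small and $T$ is large.

Hence $\mathcal R\ge\epsilon T/8$, and some $u$ attains this bound. The theorem follows from
$$\epsilon T=c_0(\log T)^{-\frac2{2+p+\lambda}}(GT)^{\theta_M}B_T^{1-\theta_M}.\qquad∎$$
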